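\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{asmp}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\clo}{cl}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cD}{\mathcal D}
\newcommand{\cK}{\mathcal K}
\newcommand{\cN}{\mathcal N}
\newcommand{\cR}{\mathcal R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T^*}
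\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\Df}{\mathcal D_{\mathrm f}}
\newcommand{\Db}{\mathcal D_{\mathrm b}}
\newcommand{\Yb}{\mathcal Y^{\mathrm b}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{RESONANCES AND GLOBAL REACHABILITY FOR DISCRETE-TIME LINEAR SYSTEMS WITH CONVEX POLYNOMIAL CONSTRAINTS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider discrete-time linear systems with a surjective output map. The output is confined to a solid set that contains the origin and is defined by convex polynomial inequalities. Such sets, paraboloids for instance, need not be hyperbolic, and the known eigenvalue tests do not cover them. We prove that a locally reachable system reaches every state if and only if its dual has neither an eigenvector of two classical kinds nor a \emph{resonance}. A resonance is a finite sum of modes of size $\mu^k k^{\alpha-1}$ whose rates $\mu$ and rational orders $\alpha$ satisfy inequalities set by the degrees of the constraints. Fractional orders cannot be avoided. The spectral test is semialgebraic in the system matrices, and decidable for rational data. Under the spanning condition of Kaba and Camlibel it yields characterizations of reachability and controllability. If the origin is moreover interior to the constraint set, it also yields characterizations of null-controllability and open-loop stabilizability.
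\end{abstract}

\section{Introduction}
The Hautus test decides the controllability of a linear system by inspecting one eigenvalue at a time, and much of the theory of constrained systems aims at tests of the same kind. Input constraints were studied by Brammer \cite{Br}, Schmitendorf and Barmish \cite{SB}, and Sontag \cite{So}, among others. Strict convex processes were treated by Aubin, Frankowska and Olech \cite{AFO}. Conic constraints that mix inputs and states were handled by Kaba and Camlibel \cite{KC15} under a weak form of right-invertibility, which Eising and Camlibel \cite{EC} relaxed further.

In \cite{KC18}, Kaba and Camlibel passed from cones to convex sets. They relate reachability to two conic systems, given by the conic hull and the recession cone of the constraint set. For this the set has to be hyperbolic, that is, within bounded distance of its recession cone. They remark that without hyperbolicity there is no spectral characterization, even for input constraints, and they propose null-controllability and stabilization as further problems. Hyperbolicity is a serious restriction: it fails for the single quadratic constraint $y_1+y_2^2\le1$.

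In this paper we show that an exact spectral characterization exists for solid sets defined by convex polynomial inequalities, provided that several eigenvalues are inspected together. What can prevent a locally reachable system from reaching all states is a combination of dual modes whose rates satisfy inequalities such as $\mu_1^2<\mu_2$. In the case of equality the polynomial orders of the modes decide, and these orders may have to be fractional. The passage from local to global reachability needs no genericity or invertibility assumption, only a surjective output map. Under the spanning condition of \cite{KC18} we obtain characterizations of reachability and controllability. When the origin is also an interior point of the constraint set, we characterize null-controllability and open-loop stabilizability.

The reduction to a dual series is in the spirit of the support function criterion of \cite{SB}. The main work is to replace an arbitrary dual trajectory, which may be very irregular, by finitely many modes. The closest result of this kind that we know is due to Karimov, Ouaknine and Worrell \cite{KOW}: a polyhedral relation with an infinite run has an exponential-polynomial run, which they construct one rate at a time. Here the rates are coupled by nonlinear summability conditions. We treat them simultaneously, by combining a H\"older inequality for Taylor remainders with semialgebraic curve selection.

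Section~\ref{s:pf} formulates the problem and Section~\ref{s:pre} collects the preliminaries. The results and examples are in Section~\ref{s:main}, and the proofs are in Section~\ref{s:proofs}. Section~\ref{s:con} concludes.

\section{Problem formulation}\label{s:pf}
Let $\Sigma=\Sigma(A,B,C,D)$ be the system
\begin{equation}\label{e:sys}
x_{k+1}=Ax_k+Bu_k,\qquad y_k=Cx_k+Du_k,
\end{equation}
with $x_k\in\R^n$, $u_k\in\R^m$ and $y_k\in\R^s$. Let $\cY\subseteq\R^s$ be a convex set containing the origin. A finite or infinite trajectory is \emph{admissible} if all its outputs lie in $\cY$. We use four convex sets:
\begin{itemize}
\item $\cX$, the initial states of infinite admissible trajectories;
\item $\cR$, the final states of finite admissible trajectories that start at $0$;
\item $\cN$, the initial states of finite admissible trajectories that end at $0$;
\item $\cS$, the initial states of infinite admissible trajectories with $x_k\to0$.
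\end{itemize}
The constrained system $(\Sigma,\cY)$ is \emph{reachable} if $\cX\subseteq\cR$, \emph{null-controllable} if $\cX\subseteq\cN$, and \emph{controllable} if it is both. It is (open-loop) \emph{stabilizable} if $\cX\subseteq\cS$. Finally, it is \emph{locally reachable} if $0\in\inte\cR$ and \emph{globally reachable} if $\cR=\R^n$.

We look for necessary and sufficient spectral conditions for these properties when $\cY$ need not be hyperbolic.

\section{Preliminaries}\label{s:pre}
This section fixes the notation and recalls what we need from convex analysis \cite{Ro} and geometric control theory \cite{TSH}.

\subsection{Convex sets}
The support function of a set $W$ is $\sigma_W(v)=\sup_{y\in W}\ip vy$, and we write $\sigma=\sigma_{\cY}\ge0$. The barrier cone, its lineality space, and the negative polar cone of $\cY$ are
\[
\Yb=\{v\mid\sigma(v)<\infty\},\qquad \cU=\Yb\cap(-\Yb),\qquad \cY^-=\{v\mid \sigma(v)=0\}.
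\]
A set is \emph{solid} if it has an interior point. A \emph{model set} is a set of the form
\begin{equation}\label{e:model}
\cY_0=\Big\{y\ \Big|\ \ip{a_i}y+\sum_{j\in J_i}|\ip{c_j}y|^{\kappa_j}\le1\ \text{ for } i=1,\dots,r\Big\},
\end{equation}
where the $J_i$ are disjoint finite sets, possibly empty, and the $\kappa_j\ge2$ are integers. We say that $\cY$ is \emph{of polynomial type}, with model $\cY_0$, if
\begin{equation}\label{e:type}
t\cY_0\subseteq\cY-y^0\subseteq t^{-1}\cY_0\quad\text{for some $y^0$ and some $t\in(0,1]$}.
\end{equation}
The origin is a Slater point of \eqref{e:model}. Lagrange duality and \cite[Thm.~16.4]{Ro} therefore give
\begin{equation}\label{e:supp}
\sigma_{\cY_0}(v)=\min\Big\{\sum_i\lambda_i+\sum_i\sum_{j\in J_i}\gamma_j\Big(\frac{|w_j|^{\kappa_j}}{\lambda_i}\Big)^{\frac1{\kappa_j-1}}\ \Big|\ \lambda\ge0,\ v=\sum_i\lambda_ia_i+\sum_jw_jc_j\Big\}.
\end{equation}
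Here $\gamma_j>0$ depends only on $\kappa_j$, the empty minimum is $\infty$, and we use the conventions $0/0=0$ and $a/0=\infty$ for $a>0$.

\subsection{Geometric control theory}
The strongly reachable subspace $\cT$ consists of the states that can be reached from $0$ with zero output. Each of them can be so reached in exactly $n$ steps, through states in $\cT$. We put $\cK=\im D+C\cT$. The system $\Sigma$ is right-invertible if and only if $\cK=\R^s$. The \emph{spanning condition} of \cite{KC18} is the weaker requirement $\cK+\cY=\R^s$. For solid $\cY$ it implies $\cK\cap\inte\cY\ne\varnothing$.

The reachable set of $(\Sigma,\cone\cY)$ is $\cone\cR$. Local reachability is therefore a conic problem, and \cite[Thm.~6.3]{KC15} (see also \cite[Thm.~4.3]{EC}) gives the following.

\begin{theorem}[Kaba and Camlibel]\label{t:local}
Suppose that $[C\ \,D]$ is surjective and $\cK\cap\inte\cY\neq\varnothing$. Then $(\Sigma,\cY)$ is locally reachable if and only if $(A,B)$ is controllable and there are no $\mu\ge0$, $q\ne0$ and $v\in\cY^-$ with $A^Tq-C^Tv=\mu q$ and $B^Tq=D^Tv$.
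\end{theorem}

\subsection{Fractional power sums}
We identify a sequence $(f_k)_{k\ge0}$ with the power series $f(z)=\sum f_kz^k$. Suppose that $f$ is a polynomial plus a finite sum of terms
\[
c\,(1-\mu z)^{-\alpha},\qquad c\ne0,\quad 0<\mu<1,\quad \alpha\in\mathbb Q\setminus\{0,-1,-2,\dots\},
\]
with distinct pairs $(\mu,\alpha)$. We order such pairs lexicographically and let $\ord f$ be the largest one that occurs. For that pair and its coefficient $c$, the binomial series gives
\begin{equation}\label{e:asym}
f_k\sim\frac{c}{\Gamma(\alpha)}\,\mu^kk^{\alpha-1}.
\end{equation}
We call $f$ \emph{positive} if $c/\Gamma(\alpha)>0$. If $f$ is a polynomial, then $\ord f=(0,0)$ and $f$ is not called positive. We write $(\mu,\alpha)^\kappa=(\mu^\kappa,\kappa\alpha)$.

\section{Main results}\label{s:main}
We keep the standing assumption of \cite{KC18}.

\begin{asmp}\label{a:main}
The set $\cY$ is solid and $[C\ \,D]$ is surjective.
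\end{asmp}

A \emph{dual system} is a subspace $\cD\subseteq\R^n\times\R^n\times\R^s$ such that $(0,0,v)\in\cD$ implies $v=0$. Its trajectories are the sequences with $(q_k,q_{k+1},v_k)\in\cD$ for all $k\ge0$. We need a forward and a backward dual system:
\begin{align*}
\Df&=\{(q,q',v)\mid q'=A^Tq-C^Tv,\ \ B^Tq=D^Tv\},\\
\Db&=\{(q,q',v)\mid q=A^Tq'+C^Tv,\ \ B^Tq'+D^Tv=0,\ \ q,q'\in(\cT)^\perp\}.
\end{align*}
An \emph{obstruction} of $\cD$ is a trajectory such that $q$ is not identically zero and
\[
\sum_{k\ge0}\big(|q_k|+\sigma(v_k)\big)<\infty .
\]
The first step holds for every convex set satisfying Assumption~\ref{a:main}.

\begin{prop}\label{p:dual}
\leavevmode
\begin{enumerate}
\item $(\Sigma,\cY)$ is globally reachable if and only if it is locally reachable and $\Df$ has no obstruction.
\item If $\cK+\cY=\R^s$, then $(\Sigma,\cY)$ is reachable if and only if it is globally reachable. It is controllable if and only if, in addition, $\Db$ has no obstruction.
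\item If $\cK+\cY=\R^s$ and $0\in\inte\cY$, then $(\Sigma,\cY)$ is null-controllable (respectively, stabilizable) if and only if $\Db$ has no obstruction and $\rank[A-\mu I\ \ B]=n$ for all complex $\mu\ne0$ (respectively, $|\mu|\ge1$).
\end{enumerate}
\end{prop}

\begin{remark}
The spectral conditions in \cite[Sect.~4.1]{KC18} also exclude modes on the unit circle, and in that form they are not necessary. The system $x_{k+1}=x_k+u_k$ with $y_k=u_k\in[-1,1]$ is reachable, although $(1,1,1)\in\Df$ and $\Yb=\R$. The discrepancy arises because the polar of a product of convex sets is in general smaller than the product of their polars. For this reason we prove Proposition~\ref{p:dual} directly.
\end{remark}

It remains to describe the existence of an obstruction in spectral terms. We do this for all sets of polynomial type. Solid bounded convex sets belong to this class, and so do the sets that motivate it.

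\begin{prop}\label{p:normal}
Every solid set defined by finitely many inequalities $f_i(y)\le0$, with $f_i$ convex polynomials, is of polynomial type.
\end{prop}

\subsection{The spectral test}
Fix a model \eqref{e:model} of $\cY$ and a dual system $\cD$. Collect the dual state and the multipliers of \eqref{e:supp} in one vector $\xi=(q,\lambda,w)\in\R^d$, and put
\[
v(\xi)=\sum_i\lambda_ia_i+\sum_jw_jc_j .
\]
Choose matrices $E,H$ such that $E\xi'=H\xi$ if and only if $(q,q',v(\xi))\in\cD$, and let
\[
P(z)=E-zH .
\]
Thus $P(1/\mu)\xi=0$ is the eigenvector equation $(q,\mu q,v(\xi))\in\cD$.

\begin{definition}
A \emph{mode} is a function $(1-\mu z)^{-\alpha}p(z)$, with $0<\mu<1$, $\alpha\in\mathbb Q$ and $p\in\R[z]^d$, whose product with $P(z)$ is a polynomial. A \emph{resonance} is a finite sum $(q,\lambda,w)$ of modes such that $q$ is not a polynomial and, for each $i$, one of the following holds:
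\begin{itemize}
\item $\lambda_i$ and all $w_j$ with $j\in J_i$ are polynomials;
\item $\lambda_i$ is positive and
\begin{equation}\label{e:res}
(\ord w_j)^{\kappa_j}<\ord\lambda_i\qquad\text{for all } j\in J_i .
\end{equation}
\end{itemize}
\end{definition}

The principal part of a mode with integer $\alpha\ge1$ is a Jordan chain of the pencil. A mode with non-integer $\alpha$ satisfies $Pp=0$, so it comes from a polynomial family of eigenvectors. Our main result is the following.

\begin{theorem}\label{t:main}
Let $\cY$ be of polynomial type. A dual system $\cD$ has an obstruction if and only if at least one of the following holds:
\begin{enumerate}[\upshape(S1)]
\item $(q,0,v)\in\cD$ for some $q\ne0$ and $v\in\Yb$.
\item $(q,\mu q,v)\in\cD+\mathrm i\cD$ for some complex $\mu$ with $|\mu|<1$, some $q\ne0$ and some $v\in\cU+\mathrm i\,\cU$.
\item There is a resonance.
\end{enumerate}
\end{theorem}

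We say that $\cD$ \emph{passes the spectral test} if none of (S1)--(S3) holds. Combining the last three results gives the characterization we are after.

\begin{theorem}\label{t:control}
Let Assumption~\ref{a:main} hold, and let $\cY$ be defined by convex polynomial inequalities or, more generally, be of polynomial type.
\begin{enumerate}
\item $(\Sigma,\cY)$ is globally reachable if and only if it is locally reachable and $\Df$ passes the spectral test.
\item Suppose that $\cK+\cY=\R^s$. Then $(\Sigma,\cY)$ is reachable if and only if the conditions of Theorem~\ref{t:local} hold and $\Df$ passes the spectral test. It is controllable if and only if, in addition, $\Db$ passes the spectral test.
\item Suppose that $\cK+\cY=\R^s$ and $0\in\inte\cY$. Then $(\Sigma,\cY)$ is null-controllable (respectively, stabilizable) if and only if the unconstrained pair $(A,B)$ is so and $\Db$ passes the spectral test.
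\end{enumerate}
\end{theorem}

\begin{remark}
The leading term of $(q,v)$ in a resonance gives an eigenvector with $0<\mu<1$ and $v\in\clo\Yb$. Conversely, an eigenvector with $0<\mu<1$ and $v\in\Yb$ generates an obstruction. If $\Yb$ is closed, as it is for polyhedra and bounded sets, (S3) can therefore be replaced by a condition on a single eigenvalue. Resonances settle what happens when eigenvectors lie in $\clo\Yb\setminus\Yb$.
\end{remark}

The next example shows that the interaction of different eigenvalues matters already for quadratic input constraints.

\begin{example}
Let $0<\mu_2<\mu_1<1$, let $y=u$, and consider
\[
x_1^+=\mu_1x_1+u_1+u_4,\qquad x_2^+=\mu_2x_2+u_2+u_3,\qquad u_1+u_2^2\le1,\quad u_3+u_4^2\le1 .
\]
The system is right-invertible and locally reachable. For $\Df$ we have $(\lambda_1,w_1,\lambda_2,w_2)=(q_1,q_2,q_2,q_1)$, and (S1) and (S2) fail. In a resonance, both $q_1$ and $q_2$ are positive, with $\ord q_i=(\mu_i,1)$. Condition \eqref{e:res} reduces to $(\mu_1^2,2)<(\mu_2,1)$. Hence
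\[
\text{the system is reachable}\iff\mu_2\le\mu_1^2 .
\]
The dual eigenvectors and their positions relative to $\Yb$ are the same on both sides of this threshold.
\end{example}

Fractional orders are needed as well.

\begin{example}\label{x:frac}
Let $0<\mu<1$ and let $J$ be the lower triangular $\ell\times\ell$ Jordan block with eigenvalue $1$. For $x_1\in\R^\ell$ and $x_2,x_3\in\R$, consider
\[
x_1^+=\mu^4Jx_1+(u_1+u_7)e_1,\qquad x_2^+=u_2+u_4,\qquad x_3^+=\mu x_3+u_5+u_6 .
\]
There is no input $u_3$. The outputs are $y_3=-x_2$ and $y_i=u_i$ for $i\ne3$, and the constraints are
\[
y_1+y_2^2+y_3^2\le1,\qquad y_4+y_5^2\le1,\qquad y_6+y_7^2\le1 .
\]
The system is locally reachable and $\cK+\cY=\R^7$. Along the trajectories of $\Df$,
\[
v_k=(g_k,f_k,f_{k+1},f_k,h_k,h_k,g_k),
\]
where $\mu^{-4k}g_k$ is any polynomial of degree less than $\ell$, the sequence $f$ is arbitrary, and $\mu^{-k}h_k$ is constant. Again (S1) and (S2) fail.

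In a resonance $h(z)$ is not a polynomial, since otherwise the third constraint would make $g(z)$ a polynomial, and then the first would do the same for $f(z)$. So \eqref{e:res} requires $(\mu^2,2)<\ord f$ and $(\ord f)^2<(\mu^4,\ell)$. This means that
\[
\ord f=(\mu^2,\alpha)\quad\text{with}\quad 2<\alpha<\ell/2 .
\]
Every rational $\alpha$ in this range gives a resonance, with $f=z(1-\mu^2z)^{-\alpha}$. Thus the system is reachable if and only if $\ell\le4$. For $\ell=5$, every resonance has a non-integer order.
\end{example}

Theorem~\ref{t:main} does not extend as it stands to all convex semialgebraic sets.

\begin{example}\label{x:log}
Take $x^+=u$ in $\R^4$ with $y=(u,-x)$, so that $v=(q,q')$ in $\Df$. Write $q=(h,a,b,g)$ and $2q'=(h',a',b',g')$. Put $\sigma(v)=|v|^2/h$ if $0<h\le\min(a,b)$ and
\[
h'=h,\qquad a'=a+h,\qquad b'=b+2a+h,\qquad \frac{h^2}a\le g'-g\le h-\frac{(a-h)^2}b .
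\]
Put $\sigma(0)=0$, and $\sigma=\infty$ elsewhere. This function is closed and sublinear, and $\sigma(v)\ge|v|$. It is therefore the support function of a convex semialgebraic neighborhood of the origin. An obstruction is given by $2^kq_k=(1,\,k+2,\,(k+2)^2,\,\sum_{l<k}1/(l+2))$. In every obstruction the last entry of $2^kq_k$ has increments comparable to $1/k$, so it grows like $\log k$. By \eqref{e:asym}, no obstruction is a finite sum of fractional powers.
\end{example}

\subsection{A finite form of the test}
The definition of a resonance bounds neither the number of modes nor their orders. We now give an equivalent condition of bounded size. For $I\subseteq\{1,\dots,r\}$ let
\[
\cC_I=\{v(\xi)\mid\lambda_i>0\text{ for }i\in I,\ \text{ and }\lambda_i=w_j=0\text{ for }i\notin I,\ j\in J_i\}.
\]
This set is convex, relatively open, invariant under positive scaling, and contained in $\Yb$. Let $\bar\kappa$ be the largest of $2$ and the $\kappa_j$. Define $L_0=0$ and $L_{l+1}=\bar\kappa(L_l+d+1)$.

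Given numbers $\rho_i$ for $i\in I$, we assign a \emph{radius} to each entry of $\xi$. For $i\in I$ and $j\in J_i$, the entry $\lambda_i$ has radius $\rho_i$ and $w_j$ has radius $\rho_i^{1/\kappa_j}$. The other entries of $\lambda$ and $w$ have radius $\infty$. The entries of $q$ have radius $0$.

\begin{definition}\label{d:cert}
A \emph{certificate} consists of a set $I$ with $0\notin\cC_I$, numbers $\rho_i\in(1,\infty)$ and integers $N_i\in[-1,L_r]$ for $i\in I$, and a vector $b_\rho$ for each assigned radius $\rho\in(1,\infty)$, with the following property. Along some sequence $\eps\downarrow0$ there are vectors $\xi^\rho(\eps)\in\R^d$ such that
\begin{equation}\label{e:c1}
P(\rho(1-\eps))\,\xi^\rho(\eps)=b_\rho,\qquad\text{the entries of $\xi^\rho(\eps)$ of radius greater than $\rho$ vanish},
\end{equation}
and, for $i\in I$ and $j\in J_i$,
\begin{equation}\label{e:c2}
\frac{\hat\lambda_i}{(-\eps)^{N_i+1}}\to+\infty,\qquad \frac{\hat\lambda_i}{\eps^{N_i}}\to0\ \text{ if }N_i\ge0,\qquad\frac{\hat w_j^{\kappa_j}}{\hat\lambda_i}\to0 .
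\end{equation}
Here a hat means that the entry is taken from the vector $\xi^\rho(\eps)$ whose $\rho$ is the radius of that entry.
\end{definition}

\begin{theorem}\label{t:cert}
Theorem~\ref{t:main} remains true if \textup{(S3)} is replaced by the existence of a certificate.
\end{theorem}

\begin{cor}\label{c:dec}
For fixed dimensions and a fixed $\cY$ of polynomial type, the quadruples $(A,B,C,D)$ with $[C\ \,D]$ surjective for which $\Df$ passes the spectral test form a semialgebraic set. The same holds for $\Db$. For rational matrices and a set $\cY$ given by convex polynomials with rational coefficients, the test is decidable. If a rational model set is given, it is decidable in polynomial space.
\end{cor}

\section{Proofs}\label{s:proofs}
We begin with two lemmas on power series. For an integer $N\ge-1$ and $0<\eps<1$, put
\[
\varphi_N(k,\eps)=(1-\eps)^k-\sum_{l=0}^N\binom kl(-\eps)^l,\qquad f^{[N]}(\eps)=\sum_kf_k\,\varphi_N(k,\eps).
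\]
Thus $f^{[-1]}(\eps)=f(1-\eps)$. If $N\ge0$ and $\sum k^N|f_k|<\infty$, then $f(1-\eps)-f^{[N]}(\eps)$ is a polynomial in $\eps$. For a nonnegative sequence $\lambda$, let $\nu(\lambda)$ be the supremum of the integers $N\ge0$ with $\sum k^N\lambda_k<\infty$, and let $\nu(\lambda)=-1$ if there are none. All limits are taken as $\eps\downarrow0$.

\begin{lemma}\label{l:rem}
Let $\lambda$ have nonnegative coefficients and converge in the open unit disc. Suppose that $N=\nu(\lambda)$ is finite.
\begin{enumerate}
\item If $f$ is any sequence with $\sum k^K|f_k|<\infty$ for an integer $K\ge0$, then $f(1-\eps)$ is a polynomial in $\eps$ plus $O(\eps^K)$.
\item We have $\lambda^{[N]}/(-\eps)^{N+1}\to+\infty$. If $N\ge0$, then $\lambda^{[N]}/\eps^N\to0$.
\item Let $|w_k|=\lambda_k^{1/\kappa}t_k^{1-1/\kappa}$, where $\kappa\ge2$ is an integer, $t_k\ge0$ and $\sum t_k<\infty$. Put $M=\lfloor N/\kappa\rfloor$. Then $w(1-\eps)-w^{[M]}$ is a polynomial, and $(w^{[M]})^\kappa/\lambda^{[N]}\to0$.
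\end{enumerate}
\end{lemma}

\begin{proof}
Let $l\ge0$. For $k\le l$ we have $\varphi_l=0$. For $k>l$, Taylor's formula gives
\[
(-1)^{l+1}\varphi_l(k,\eps)=(l+1)\binom k{l+1}\int_0^\eps(\eps-t)^l(1-t)^{k-l-1}\,dt .
\]
The integral is at most $\eps^l\min(\eps,1/(k-l))$. Restricting it to $t\le\frac12\min(\eps,1/k)$ shows that it is at least $2^{-l-2}\eps^l\min(\eps,1/k)$. Hence, with constants depending only on $l$,
\begin{equation}\label{e:phi}
(-1)^{l+1}\varphi_l(k,\eps)\asymp\min\{(k\eps)^l,(k\eps)^{l+1}\}\qquad(k>l).
\end{equation}

\emph{1:} The case $K=0$ is clear. Otherwise use \eqref{e:phi} with $l=K-1$.

\emph{2:} For $N=-1$ this is monotone convergence. For $N\ge0$, use \eqref{e:phi} with monotone convergence for the first limit and dominated convergence for the second.

\emph{3:} For nonnegative weights $\theta_k$, H\"older's inequality gives
\begin{equation}\label{e:holder}
\sum_{k\ge k_0}|w_k|\theta_k\le\Big(\sum_{k\ge k_0}\lambda_k\theta_k^\kappa\Big)^{1/\kappa}\Big(\sum_{k\ge k_0}t_k\Big)^{1-1/\kappa}.
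\end{equation}
So $w$ converges in the open unit disc. If $N\ge0$, then, because $\kappa$ is an integer,
\begin{equation}\label{e:int}
\kappa M\le N<N+1\le\kappa(M+1).
\end{equation}
Taking $\theta_k=k^M$ proves the first assertion. By \eqref{e:phi} and \eqref{e:int}, there is a constant $c$ with $|\varphi_M|^\kappa\le c|\varphi_N|$ for $k>N$. If $N=-1$, then $M=-1$ and both facts are immediate.

Fix $k_0>N$ and take $\theta_k=|\varphi_M(k,\eps)|$. Since $\varphi_N$ has constant sign,
\[
|w^{[M]}|\le O(\eps^{M+1})+\big(c\,|\lambda^{[N]}|\big)^{1/\kappa}\Big(\sum_{k\ge k_0}t_k\Big)^{1-1/\kappa},
\]
where the first term accounts for $k<k_0$. Its $\kappa$th power is $O(\eps^{N+1})$, which is $o(|\lambda^{[N]}|)$ by part 2. Let $\eps\downarrow0$ and then $k_0\to\infty$.
\end{proof}

The second lemma is a variant of Pringsheim's theorem.

\begin{lemma}\label{l:pring}
Consider a nonempty finite family of power series $\lambda_i$ with nonnegative coefficients, all with radius of convergence $\rho\in(0,\infty)$ and convergent at $\rho$. Let $p_i$ be polynomials that are positive on some interval $(\rho,\rho+\delta)$. Then $g=\sum p_i\lambda_i$ has radius of convergence $\rho$.
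\end{lemma}

\begin{proof}
We may assume that $\rho=1$. Suppose that $g$ converges in a larger disc. Write $p_i=(z-1)^{n_i}u_i$ with $u_i(1)>0$.

Assume first that $e=\min_i(n_i+\nu(\lambda_i))$ is finite. If $i$ does not attain the minimum, then $p_i\lambda_i$ at $z=1-\eps$ is a polynomial plus $O(\eps^{e+1})$, by Lemma~\ref{l:rem}.1. If $i$ attains it, then by Lemma~\ref{l:rem}.2 it is a polynomial plus a function $R_i$ with $R_i=o(\eps^e)$ and $R_i/(-\eps)^{e+1}\to+\infty$. So $g(1-\eps)$ minus a polynomial is $o(\eps^e)$ but not $O(\eps^{e+1})$. This is impossible for an analytic function.

Now assume that all $\nu(\lambda_i)$ are infinite. Then $\lambda_i$ has a one-sided Taylor series at $1$,
\[
\Lambda_i(t)=\sum_{l}t^l\sum_k\binom kl\lambda_{i,k},\qquad t=z-1 .
\]
Its coefficients are nonnegative, and by Tonelli's theorem it diverges for every $t>0$. The formal series $\sum p_i(1+t)\Lambda_i(t)$ is the Taylor series of $g$, so it converges near $0$.

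The lowest nonzero coefficient of $p_i(1+t)$ is positive. Hence $p_i(1+t)/(1-ct)$ has nonnegative coefficients when $c$ is large. The convergent series $g(1+t)/(1-ct)$ then dominates $u_i(1)t^{n_i}\Lambda_i(t)$ coefficientwise, a contradiction.
\end{proof}

\subsection{Proof of Proposition~\ref{p:dual}}
For all $x,u$, and with $y=Cx+Du$, the elements of $\Df$ and $\Db$ satisfy, respectively,
\[
\ip q{Ax+Bu}-\ip{q'}x=\ip vy,\qquad \ip qx-\ip{q'}{Ax+Bu}=\ip vy .
\]
Let $x_0,\dots,x_\ell$ be admissible. Summing these identities gives, respectively,
\begin{equation}\label{e:weak}
\ip{q_0}{x_\ell}\le\ip{q_\ell}{x_0}+\sum_{k<\ell}\sigma(v_k),\qquad
\ip{q_0}{x_0}\le\ip{q_\ell}{x_\ell}+\sum_{k<\ell}\sigma(v_k).
\end{equation}
An obstruction can be shifted so that $q_0\ne0$. Thus an obstruction of $\Df$ implies $\cR\ne\R^n$, and an obstruction of $\Db$ implies $\cN+\cT\subseteq\cS+\cT\ne\R^n$.

For the converse statements, let $W\ne\R^n$ be a convex neighborhood of the origin. We claim that there is a dual trajectory with
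\begin{equation}\label{e:bdd}
q_0\ne0,\qquad\sup_k|q_k|<\infty,\qquad\sum_k\sigma(v_k)<\infty
\end{equation}
in each of two cases: for $\Df$, if $W$ contains all admissible successors of its points; and for $\Db$, if $W=W+\cT$ and $W$ contains all admissible predecessors of its points.

Let $\sigma_W(q)<\infty$. In the first case, $\ip q{Ax+Bu}\le\sigma_W(q)$ on the intersection of $\{(x,u)\mid x\in W\}$ and $\{(x,u)\mid Cx+Du\in\cY\}$. The origin is interior to the former set and belongs to the latter. By \cite[Thms.~16.3 and 16.4]{Ro}, there are $q',v$ with
\[
(q,q',v)\in\Df,\qquad\sigma_W(q')+\sigma(v)\le\sigma_W(q).
\]
In the second case, apply the same argument to $\ip qx$ and the set $\{(x,u)\mid Ax+Bu\in W\}$. Since $\sigma_W$ is infinite outside $(\cT)^\perp$, this gives $(q,q',v)\in\Db$ with the same inequality. Now start from any $q_0\ne0$ with $\sigma_W(q_0)<\infty$ and iterate. As $\sigma_W$ dominates a norm, \eqref{e:bdd} follows.

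\emph{1:} Suppose that $0\in\inte\cR$ and $\cR\ne\R^n$, and apply the claim to $W=\cR$. The vertices of a small simplex around $0$ can be reached in a common number $\ell$ of steps. By convexity the same holds for a ball of some radius $\delta>0$. Then \eqref{e:weak} gives
\begin{equation}\label{e:sum}
\delta|q_k|\le\sigma(v_k)+\dots+\sigma(v_{k+\ell-1}).
\end{equation}
So $q$ is summable, and we have an obstruction.

\emph{2:} We first show that $\cX+\cT=\R^n$. Start with the zero-input trajectory from an arbitrary state, and correct it for $k=0,1,\dots$ in turn. At step $k$, choose $t\in\cT$ and $u$ with $y_k+Ct+Du\in\cY$. Add a trajectory that starts in $\cT$, has zero output before time $k$, and has state $t$ and input $u$ at time $k$. For $k\ge n$ it can be chosen to rest at the origin until time $k-n$. Every time instant is modified only finitely often. The result is admissible, and its initial state has changed by an element of $\cT$.

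Adding zero-output trajectories shows that $\cR+\cT=\cR$. Hence $\cX\subseteq\cR$ if and only if $\cR=\R^n$.

Next, let $W_0$ be $\cN$ or $\cS$, and put $W=W_0+\cT$. Then
\begin{equation}\label{e:W}
\cX\subseteq W_0\iff W=\R^n .
\end{equation}
One direction follows from $\cX+\cT=\R^n$. For the other, take an infinite admissible trajectory, choose $t\in\cT$ with $x_n+t\in W_0$, and add a zero-output trajectory from $0$ to $t$.

Moreover, $W$ contains the admissible predecessors of its points. Indeed, let $Cx+Du\in\cY$ and $Ax+Bu+t\in W_0$ with $t\in\cT$. Write $t=At'+Bu'$ with $t'\in\cT$ and $Ct'+Du'=0$. Then $x+t'\in W_0$.

If $W=\cN+\cT$ is a neighborhood of $0$, then \eqref{e:weak} again yields an estimate \eqref{e:sum}. In that case, by the claim and \eqref{e:W}, null-controllability is equivalent to the absence of obstructions of $\Db$.

It remains to check that $\cN+\cT$ is a neighborhood of $0$ when $\cR=\R^n$. Let a ball around $0$ be reachable in $\ell$ steps, and let $(x_k)$ be an infinite admissible trajectory. For small $\theta>0$, average $(\theta x_k)$ with an admissible trajectory from $0$ to $-\theta x_\ell$. This shows that $\theta x_0/2\in\cN$. Since $\cX+\cT=\R^n$, the convex set $\cN+\cT$ is absorbing, as required.

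\emph{3:} A left null vector of $[A-\mu I\ \ B]$ annihilates $\cN+\cT$ if $\mu\ne0$, and $\cS+\cT$ if $|\mu|\ge1$. By \eqref{e:W}, the rank conditions are necessary.

Under the first rank condition, $0\in\inte\cY$ gives $0\in\inte\cN$, and the argument of part 2 applies. Under the second, choose $G$ such that $A+BG$ is Schur stable. Then $0\in\inte\cS$. If $\cS+\cT\ne\R^n$, the claim gives a trajectory of $\Db$ satisfying \eqref{e:bdd}. Here $v$ is summable because $0\in\inte\cY$, and
\[
q_k=(A+BG)^Tq_{k+1}+(C+DG)^Tv_k .
\]
Since $q$ is bounded, $q_k=\sum_{l\ge0}((A+BG)^T)^l(C+DG)^Tv_{k+l}$. Thus $q$ is summable, and we have an obstruction.\qed

\subsection{Proof of Proposition~\ref{p:normal}}
The argument is a version at infinity of the normal form of Schulz \cite{Sc} for convex functions of finite type.

Discard the $f_i$ that vanish identically. Choose $y^0\in\inte\cY$ outside the zero sets of the others, and scale so that $f_i(y^0)=-1$. It suffices to treat one inequality. In terms of the displacement $y$ from $y^0$, it reads $\ip ay+g(y)\le1$, where $g\ge0$ is a convex polynomial with $g(0)=0$.

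Let $V_l$ be the set of $y$ for which $t\mapsto g(ty)$ has degree at most $l$. It is a subspace, since $0\le g(t(y+y'))\le\frac12g(2ty)+\frac12g(2ty')$. We have $V_0=V_1$. By convexity, $g$ is invariant under translations by $V_0$, so in estimating $g$ we may pass to the quotient by $V_0$.

Choose a basis adapted to the flag $(V_l)$, and let $\kappa_j\ge2$ be the degree of $g$ along the $j$th basis vector. In these coordinates put $h(y)=\sum|y_j|^{\kappa_j}$. Convexity gives $g\le c(1+h)$ for some $c$.

Let $\delta_\tau y=(\tau^{1/\kappa_j}y_j)_j$. For each $y$, the quotient $g(\delta_\tau y)/\tau$ is a finite sum of powers of $\tau$ and stays bounded as $\tau\to\infty$. It therefore converges, locally uniformly, to a convex polynomial $g_\infty\ge0$ with $g_\infty\circ\delta_\tau=\tau g_\infty$.

The zero set of $g_\infty$ is convex and contains $0$. It is a subspace, because a polynomial that vanishes on a segment vanishes on its line. It is also invariant under $\delta_\tau$. If it were nonzero, it would contain a nonzero combination $y$ of basis vectors with a common degree $\kappa$. Then $g(\tau^{1/\kappa}y)/\tau\to0$, so $y\in V_{\kappa-1}$, contrary to the choice of the basis. Hence $g_\infty>0$ on the compact set $\{h=1\}$. After enlarging $c\ge1$, we also have $h\le c(1+g)$.

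Put $t=1/(2c^2)$. Since $g$ is convex with $g(0)=0$, and all $\kappa_j\ge2$,
\[
g(ty)\le\frac1{2c}\,g(y/c)\le\frac12+t\,h(y),\qquad h(ty)\le t^2h(y)\le t\,(1+g(y)).
\]
So multiplication by $t$ maps each of the sets $\{\ip ay+g\le1\}$ and $\{\ip ay+h\le1\}$ into the other. This is \eqref{e:type}.\qed

\subsection{Proof of Theorems~\ref{t:main} and \ref{t:cert}}
In a dual system, $v_k$ is a linear function of $(q_k,q_{k+1})$, so $v$ is summable whenever $q$ is. By \eqref{e:type} and \eqref{e:supp}, an obstruction exists if and only if there is a sequence $\xi_k=(q_k,\lambda_k,w_k)$ with $E\xi_{k+1}=H\xi_k$, $q\not\equiv0$, $\lambda_k\ge0$, and
\begin{equation}\label{e:cost}
\sum_k\Big(|q_k|+\sum_i\lambda_{i,k}+\sum_jt_{j,k}\Big)<\infty,\qquad t_{j,k}=\Big(\frac{|w_{j,k}|^{\kappa_j}}{\lambda_{i,k}}\Big)^{\frac1{\kappa_j-1}}\quad(j\in J_i).
\end{equation}
A \emph{weak certificate} is defined like a certificate, except that $b_\rho$ may be a polynomial in $\eps$. Both theorems follow from the three implications below.

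\medskip\noindent\textbf{A. Each of (S1)--(S3) gives an obstruction.}
For (S1), continue the triple $(q,0,v)$ by zero. For (S2), take the real or imaginary part of $\mu^k(q,v)$, and note that $\sigma(v)\le c|v|$ on $\cU$.

The coefficients of a resonance decay exponentially. For large $k$ they satisfy $E\xi_{k+1}=H\xi_k$ and $\lambda_k\ge0$. By \eqref{e:asym} and \eqref{e:res}, $t_{j,k}$ is eventually zero or exponentially small, unless $\ord w_j=(\mu,\alpha)$ and $\ord\lambda_i=(\mu^{\kappa_j},\alpha')$ with $\kappa_j\alpha<\alpha'$. In that case
\[
t_{j,k}=O\big(k^{-1-(\alpha'-\kappa_j\alpha)/(\kappa_j-1)}\big).
\]
So a tail of the coefficient sequence satisfies \eqref{e:cost}.

\medskip\noindent\textbf{B. A weak certificate gives a certificate and a resonance.}
Consider the semialgebraic set of all $(\eps,(\xi^\rho)_\rho)$ that satisfy $\eps>0$, condition \eqref{e:c1}, and $\hat\lambda_i/(-\eps)^{N_i+1}>0$ for $i\in I$. By \eqref{e:c2}, the function
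\[
\eps+\sum_{i\in I}\frac{(-\eps)^{N_i+1}}{\hat\lambda_i}+\sum_{i\in I,\ N_i\ge0}\frac{|\hat\lambda_i|}{\eps^{N_i}}+\sum_{i\in I}\sum_{j\in J_i}\frac{|\hat w_j|^{\kappa_j}}{|\hat\lambda_i|}
\]
has infimum zero on this set. By semialgebraic choice and monotonicity \cite[Chs.~3 and 6]{vdD}, it tends to zero along a semialgebraic curve that can be parametrized by $\eps$. So we may assume that all $\xi^\rho(\eps)$ are convergent Puiseux series.

Let $\beta_i$ be the leading exponent of $\hat\lambda_i$. Condition \eqref{e:c2} now says the following:
\begin{enumerate}[(a)]
\item $\beta_i<0$ if $N_i=-1$, and $N_i<\beta_i<N_i+1$ otherwise;
\item the leading coefficient of $\hat\lambda_i$ has sign $(-1)^{N_i+1}$, which is the sign of $\Gamma(-\beta_i)$;
\item every exponent occurring in $\hat w_j$, $j\in J_i$, exceeds $\beta_i/\kappa_j$.
\end{enumerate}
In particular, no $\beta_i$ is a nonnegative integer.

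Write $\xi^\rho=\sum_{l=0}^{e-1}\eps^{l/e}\eta_l(\eps)$ with Laurent series $\eta_l$, and abbreviate $P(\rho(1-\eps))$ to $P$. Each $\eta_l$ satisfies the vanishing condition in \eqref{e:c1}. Furthermore, $P\eta_0=b_\rho$ and $P\eta_l=0$ for $l>0$.

Replace $\eta_0$ by its principal part $\pi$. The product $P\pi=b_\rho-P(\eta_0-\pi)$ has no negative powers of $\eps$. It has no positive powers either, since $P$ has degree at most one. So $P\pi$ is constant. For $l>0$, expand $\eta_l$ in a polynomial basis of the vectors in $\ker P$ that satisfy the vanishing condition, and truncate the Laurent coefficients at a high order. These changes preserve (a)--(c), and we obtain a certificate.

Now substitute $\eps=1-z/\rho$ in the modified $\xi^\rho$ and sum over $\rho$. The result is a finite sum of modes. Its entries belonging to $i\notin I$ vanish. For $i\in I$, radii smaller than $\rho_i$ do not contribute to $\lambda_i$. By (a) and (b), $\lambda_i$ is therefore positive, with $\ord\lambda_i=(1/\rho_i,-\beta_i)$. Likewise, radii smaller than $\rho_i^{1/\kappa_j}$ do not contribute to $w_j$, so (c) gives \eqref{e:res}.

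Finally, $v(\xi_k)\in\cC_I$ for large $k$. Hence $v(\xi_k)\ne0$, and so $(q_k,q_{k+1})\ne0$. Thus $q$ is not a polynomial, and we have a resonance.

\medskip\noindent\textbf{C. An obstruction gives (S1), (S2) or a weak certificate.}
Take a sequence as in \eqref{e:cost}. As formal power series,
\begin{equation}\label{e:gen}
P(z)\xi(z)=E\xi_0 .
\end{equation}
Let $I$ be the set of $i$ for which $\lambda_i$ is not a polynomial. For $i\notin I$, the $w_j$ with $j\in J_i$ are polynomials too.

\emph{Step 1: The case $0\in\cC_I$.} In this case $\cC_I$ is a subspace of $\Yb$, so $v_k\in\cU$ for large $k$. Suppose that (S2) fails. The linear conditions $(q,\mu q,v)\in\cD$ and $v\in\cU$ have the form $Q(\mu)(q,v)=0$, where the pencil $Q$ has full column rank in the open unit disc. The Smith form provides a polynomial matrix $U$ with $UQ=\chi I$, where the polynomial $\chi$ has no zeros in that disc.

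A tail of $q$ thus satisfies the recurrence with characteristic polynomial $\chi$. Since it tends to zero, it vanishes. The last nonzero $q_k$ then gives (S1). From now on we assume that $0\notin\cC_I$.

\emph{Step 2: Classification of the entries.} For $i\in I$, let $\rho_i\in[1,\infty]$ be the radius of convergence of $\lambda_i$, and assign radii to the entries of $\xi$ as before Definition~\ref{d:cert}. By \eqref{e:holder}, each entry converges in the open disc of its radius. For finite $\rho_i$, put $N_i=\nu(\lambda_i(\rho_iz))$.

One of the $r+1$ intervals $(L_l,L_{l+1}]$, $0\le l\le r$, contains no $N_i$. For this $l$ put $L=L_l$ and $K=L+d+1$. We call an index $i\in I$, together with $\lambda_i$ and the $w_j$ for $j\in J_i$,
\begin{itemize}
\item \emph{sharp} if $1<\rho_i<\infty$ and $N_i\le L$;
\item \emph{flat} if $\rho_i=1$, or if $1<\rho_i<\infty$ and $N_i>\bar\kappa K$;
\item \emph{entire} if $\rho_i=\infty$.
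\end{itemize}
These cases are exhaustive.

\emph{Step 3: Sharp entries.} For sharp $i$ and $j\in J_i$, define the remainders
\begin{equation}\label{e:remain}
\hat\lambda_i=\big(\lambda_i(\rho_iz)\big)^{[N_i]},\qquad\hat w_j=\big(w_j(\rho_i^{1/\kappa_j}z)\big)^{[\lfloor N_i/\kappa_j\rfloor]} .
\end{equation}
By Lemma~\ref{l:rem}, they satisfy \eqref{e:c2}. Since $N_i\le L$, they still do so after perturbations of size $O(\eps^{L+1})$.

Let $\rho>1$ be the radius of a sharp entry. Split $P=[P_<\ \,P_\ge]$ and $\xi=(\xi_<,\xi_\ge)$ according to whether the radius is less than $\rho$ or not. Let the rows of a polynomial matrix $U$ form a basis of the left kernel of $P_<$ over $\R(z)$. By \eqref{e:gen},
\[
U(z)\big(P_\ge(z)\xi_\ge(z)-E\xi_0\big)=0 .
\]
This holds formally, and hence for $|z|<\rho$. For all but finitely many $z$, we have $\ker U(z)=\im P_<(z)$. So at $z=\rho(1-\eps)$, for small $\eps$, the possibly divergent entries $\xi_<$ can be replaced by real numbers for which \eqref{e:gen} holds.

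At this point $z$, every entry of radius greater than $\rho$ is a polynomial in $\eps$ plus $O(\eps^K)$. By \eqref{e:holder} with $\theta_k=k^K\rho^k$ and Lemma~\ref{l:rem}.1, so is every flat entry of radius $\rho$. A sharp entry of radius $\rho$ is a polynomial plus its remainder \eqref{e:remain}.

Let $\eta(\eps)$ consist of the numbers replacing $\xi_<$ and the remainders of the sharp entries of radius $\rho$. Let $Q(\eps)$ consist of the corresponding columns of $P(\rho(1-\eps))$. We have shown that
\[
Q(\eps)\eta(\eps)=\text{polynomial}+O(\eps^K).
\]
Write $Q=U_1\Delta U_2$ in Smith form, with $U_1,U_2$ unimodular. Then $\Delta U_2\eta$ is also a polynomial plus $O(\eps^K)$. Each nonzero diagonal entry of $\Delta$ divides a nonzero minor of $Q$, so it has degree at most $d$. We can therefore change $U_2\eta$, and hence $\eta$, by $O(\eps^{K-d})=O(\eps^{L+1})$ so that $\Delta U_2\eta$ becomes exactly a polynomial. The zero rows of $\Delta$ need no correction.

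Extend the corrected $\eta$ by zeros to a vector $\xi^\rho(\eps)\in\R^d$. Then $P(\rho(1-\eps))\xi^\rho(\eps)$ is a polynomial. Doing this for every such $\rho$, we obtain \eqref{e:c2} for all sharp indices.

\emph{Step 4: Flat and entire entries.} Let $\rho$ be the radius of some flat $\lambda_i$. Order the field $\R(z)$ by the sign just to the right of $\rho$. Let $V\subseteq\R(z)^d$ be the space of vectors in $\ker P$ whose entries of radius greater than $\rho$ vanish. We claim that some $h_\rho\in V$ is positive in every flat entry $\lambda_i$ of radius $\rho$.

Suppose not. Over any ordered field, a subspace without a strictly positive vector is orthogonal to a nonzero nonnegative vector (the Gordan--Stiemke alternative). So there are $p_i\ge0$ in $\R(z)$, indexed by these entries and not all zero, such that the linear form $\sum p_i\lambda_i$ vanishes on $V$. This form is a combination of the rows of $P$ and the coordinates of radius greater than $\rho$.

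Clear denominators by multiplying with a square, and apply the resulting identity to the series $\xi(z)$. By \eqref{e:gen}, $\sum p_i(z)\lambda_i(z)$ converges in a disc of radius greater than $\rho$. Every flat $\lambda_i$ converges at its radius, so this contradicts Lemma~\ref{l:pring}. The claim follows.

For the entire indices, order $\R(z)$ by the sign near $+\infty$. The same argument gives $h_\infty\in\ker P$ that is positive in every entire $\lambda_i$ and vanishes in the entries belonging to $i\notin I$. Indeed, otherwise a nontrivial combination $\sum p_i\lambda_i$ of the entire $\lambda_i$, with polynomials $p_i\ge0$ near $+\infty$, would be a polynomial. But each of these $\lambda_i$ grows faster than any power on the positive axis.

\emph{Step 5: Assembly.} Choose $\tau>1$ so close to $1$ that, for every radius $\rho\in[1,\infty)$, the interval $(\rho,\rho\tau]$ contains no radius. Choose $Z$ so large that $Z^{1/\bar\kappa}$ exceeds $1$ and all these numbers $\rho\tau$. We also require that $h_\rho(\rho\tau)$ and $h_\infty(Z)$ are defined and have the signs found in Step 4.

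Keep $(\rho_i,N_i)$ for sharp $i$. Replace it by $(\rho_i\tau,-1)$ for flat $i$ and by $(Z,-1)$ for entire $i$, and reassign the radii accordingly. At the radii of sharp entries, use the vectors of Step 3. At the new radii of the flat and entire $\lambda_i$, put
\[
\xi^{\rho\tau}(\eps)=h_\rho(\rho\tau)/\eps,\qquad\xi^Z(\eps)=h_\infty(Z)/\eps .
\]
These have constant right-hand sides in \eqref{e:c1}, because $P(z_0)h=0$ implies $P(z_0(1-\eps))h/\eps=z_0Hh$.

The new radius of a flat $w_j$ lies strictly between its old radius $\rho$ and $\rho\tau$. The new radius of an entire $w_j$ is $Z^{1/\kappa_j}$. None of these radii has been used so far, and we assign the zero vector to each of them. Then \eqref{e:c2} holds for flat and entire indices as well.

It remains to check the vanishing condition. If $\rho$ is the radius of a sharp entry, the entries of new radius greater than $\rho$ are those of old radius greater than $\rho$ and the flat entries of old radius $\rho$. These were set to zero in Step 3. Entries of new radius greater than $\rho\tau$ had old radius greater than $\rho$, so they vanish in $h_\rho$. Entries of new radius greater than $Z$ belong to $i\notin I$, so they vanish in $h_\infty$. We have constructed a weak certificate.\qed

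\subsection{Proof of Corollary~\ref{c:dec}}
Conditions (S1) and (S2) are first-order statements over the reals, since $\Yb=\bigcup_I\cC_I$ by \eqref{e:supp}. There are finitely many choices for $I$, the integers $N_i$, and the pattern of equalities and inequalities among the radii. For each choice, the existence of a certificate has the form
\[
\exists\,(\rho,b_\rho)\quad\forall\,\delta>0\quad\exists\,(\eps,\xi^\rho):\quad\text{a system of polynomial equalities and inequalities}.
\]
The subspace $\cT$ depends semialgebraically on $(A,B,C,D)$. Semialgebraicity thus follows from the Tarski--Seidenberg theorem.

For rational data, $y^0$ in the proof of Proposition~\ref{p:normal} can be chosen rational. The space $V_l$ is the common zero set of the homogeneous parts of $g$ of degree greater than $l$. Hence a model with real algebraic coefficients can be computed, and the sentences above can be decided.

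If a rational model is given, then $L_r$ has polynomially many bits, and the finitely many choices can be enumerated in polynomial space. All powers can be written by repeated squaring with polynomially many new variables. Each sentence then has polynomial size, bounded degree, and a bounded number of quantifier blocks. Such sentences are decidable in polynomial space \cite{Re}.\qed

\section{Conclusion}\label{s:con}
For solid convex polynomial constraints and a surjective output map, the gap between local and global reachability is described exactly by finitely many dual modes. The loss of hyperbolicity changes the form of the spectral test: different eigenvalues interact through the degrees of the constraints, and ties are resolved by orders that may be fractional. Under the spanning condition, the same test applied in both time directions characterizes controllability. With the origin in the interior of the constraint set, it also answers the null-controllability question of \cite{KC18}, and the stabilization question in its open-loop form, for this class of constraints.

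We have not characterized the inclusion $\cX\subseteq\cR$ when the spanning condition fails. Nor do we cover sets with a non-polyhedral recession cone, such as second-order cones, which are not of polynomial type. Example~\ref{x:log} shows that general semialgebraic sets require other modes. It would be interesting to determine how the steering time grows as a system approaches a resonance.

\begin{thebibliography}{99}
\bibitem{AFO} J.-P. Aubin, H. Frankowska, and C. Olech, \emph{Controllability of convex processes}, SIAM J. Control Optim., 24 (1986), pp.~1192--1211.
\bibitem{Br} R.~F. Brammer, \emph{Controllability in linear autonomous systems with positive controllers}, SIAM J. Control, 10 (1972), pp.~339--353.
\bibitem{vdD} L. van den Dries, \emph{Tame Topology and O-minimal Structures}, Cambridge University Press, 1998.
\bibitem{EC} J. Eising and M.~K. Camlibel, \emph{A geometric approach to convex processes: from reachability to stabilizability}, arXiv:2106.05128.
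\bibitem{KC15} M.~D. Kaba and M.~K. Camlibel, \emph{A spectral characterization of controllability for linear discrete-time systems with conic constraints}, SIAM J. Control Optim., 53 (2015), pp.~2350--2372.
\bibitem{KC18} M.~D. Kaba and M.~K. Camlibel, \emph{A characterization of controllability for discrete-time linear systems with convex constraints}, arXiv:1812.01648.
\bibitem{KOW} T. Karimov, J. Ouaknine, and J. Worrell, \emph{Termination is decidable for linear constraint loops over the reals}, arXiv:2612.11770.
\bibitem{Re} J. Renegar, \emph{On the computational complexity and geometry of the first-order theory of the reals, Parts I--III}, J. Symbolic Comput., 13 (1992), pp.~255--352.
\bibitem{Ro} R.~T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.
\bibitem{SB} W.~E. Schmitendorf and B.~R. Barmish, \emph{Null controllability of linear systems with constrained controls}, SIAM J. Control Optim., 18 (1980), pp.~327--345.
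\bibitem{Sc} H. Schulz, \emph{Convex hypersurfaces of finite type and the asymptotics of their Fourier transforms}, Indiana Univ. Math. J., 40 (1991), pp.~1267--1275.
\bibitem{So} E.~D. Sontag, \emph{An algebraic approach to bounded controllability of linear systems}, Internat. J. Control, 39 (1984), pp.~181--188.
\bibitem{TSH} H.~L. Trentelman, A.~A. Stoorvogel, and M. Hautus, \emph{Control Theory for Linear Systems}, Springer, 2001.
\end{thebibliography}

\end{document}
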